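# A SHORT PROOF OF CERTIFIED ROBUSTNESS UNDER CORRUPTION-RATE RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing can guarantee that a harmful-content detector withstands every jailbreak within a token budget. Anonymous (2027) enlarged the certifiable budget by drawing the corruption rate at random, and proved certificates for masking, uniform substitution, and deletion. Their deletion certificate is the minimum of many linear programs, one for each edit composition, and their proof justifies every program on an auxiliary space of labeled outputs. We give a simpler proof of the whole theorem. Comparing both inputs with one common text yields a single inequality for masking and deletion. One feasible point of one program then gives the deletion certificate, and uniform substitution needs only an arithmetic mean. The proof applies to every distribution of the rate on $(0,1)$. It also shows that the deletion certificate has a closed form at every radius.

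## 1 INTRODUCTION

Jailbreak attacks edit a harmful request until a large language model, or the detector guarding it, accepts the request. Randomized smoothing counters such edits by averaging the detector over corrupted copies of its input. When tokens are masked or deleted at a fixed rate $\mu$, all of $r$ edits disappear with probability $\mu^r$, which makes large radii expensive to certify. Anonymous (2027), hereafter the *source paper*, replaces $\mu$ by a Beta-distributed rate $Q$. The relevant probability becomes $c_r=\mathbb E[Q^r]$, which decays polynomially.

The main theorem of the source paper, its Theorem 1, gives the resulting certificates for three corruption kernels. Deletion is the difficult case, because attacks change the length and different deletion patterns can leave the same text. The existing proof labels token occurrences, groups the labeled outputs by likelihood ratio for each alignment, and transfers a knapsack bound back to text. Masking and the finiteness of the deletion radius each receive a further argument.

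We show that this construction can be avoided. A minimum is a valid lower bound as soon as one of its terms is valid for every attack. For deletion, such a term can be found by conditioning on the removal of the edited tokens and applying Chebyshev's inequality for monotone functions.

Our contributions are as follows. We first prove the theorem in full, for all three kernels and all radii, without using any result of the source paper. We then evaluate its deletion certificate exactly, including radii beyond the input length, which the source paper handles numerically. Finally, we recover its exponential-to-polynomial sampling comparison with short proofs.

## 2 Preliminaries and Related Work

### 2.1 Related Work

Smoothing certificates commonly rest on the Neyman–Pearson lemma (Cohen et al., 2019). For uniform substitution, Lee et al. (2019) average the classifier over regions of constant likelihood and count those regions, and Chen et al. (2025) formulate such certificates as knapsack problems. Our substitution step is the easy direction of that argument, and we claim no novelty for it. For masking, the event that all modified positions are hidden underlies the certificate of Levine and Feizi (2020). For deletion, Huang et al. (2023) introduced the comparison through a common subsequence, and our fixed-rate inequalities are a conditioning form of their Theorem 5. The extension to input-dependent rates by Huang et al. (2025) returns to a knapsack problem.

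The closest work is the source paper, which contains the only proof of the randomized-rate theorem known to us. Using its grouped construction, it evaluates the deletion certificate at a fixed rate (its Theorem 7) and at a random rate for radii up to the input length (its Theorems 5 and 8). We take our choice of edit composition from the first of these calculations. Its Theorem 9 also averages a fixed-rate inequality over $Q$, as we do. The new step here is a monotonicity argument that carries the common-subsequence bound to random rates at every radius, so that this bound can replace the grouped construction.

### 2.2 Problem Setup

Let $x$ be a text of $n$ editable tokens, and let $f(z)\in[0,1]$ be the probability that the detector gives the target label to a text $z$. Any protected prefix or post-processing is absorbed into $f$.

At rate $q$, each token is selected independently with probability $q$. Depending on the kernel, selected tokens are masked, deleted, or replaced by one of the other $V-1$ vocabulary tokens chosen uniformly, where $V\ge3$. Write $p_q(x)$ for the expectation of $f$ on the result. The rate $Q$ has a distribution on $(0,1)$ that does not depend on the input. We set

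$$
p(x)=\mathbb E[p_Q(x)],\qquad M(\xi,\eta)=\mathbb E[Q^\xi(1-Q)^\eta],\qquad c_r=M(r,0).
$$

The source paper takes $Q\sim\mathrm{Beta}(a,b)$, for which the beta integral gives $M(\xi,\eta)=\mathrm B(a+\xi,b+\eta)/\mathrm B(a,b)$.

The smoothed detector returns the target label when $p(x)\ge\tau$, where $\tau\in(0,1)$. For masking and substitution, the attack set $\mathcal B_r(x)$ allows at most $r\le n$ replacements. For deletion, it allows at most $r$ replacements, insertions, and deletions in total, and $r$ is any nonnegative integer. The available evidence is a number $\underline p\in[0,1]$ such that $p(x)\ge\underline p$ with probability at least $1-\alpha$.

## 3 Our Method

### 3.1 Proposed Argument

Our argument centers on one inequality. For masking and deletion, with $t=\min(r,n)$, every $x'\in\mathcal B_r(x)$ satisfies

$$
p(x')\ \ge\ c_r\left(1-\frac{1-p(x)}{c_t}\right). \tag{1}
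$$

The two indices have a direct meaning. Erasing at most $t$ tokens of $x$ and at most $r$ tokens of $x'$ leaves the same text $y$. If the detector rarely fails on corruptions of $x$, it cannot fail too often on corruptions of $y$, and its successes on $y$ carry over to $x'$.

### 3.2 Certified Radius

For probability vectors $P,P'$ with a common finite index set, define

$$
\mathcal L(P,P';\underline p)=\min\Big\{\sum_gP'_gu_g:\ 0\le u_g\le1,\ \sum_gP_gu_g\ge\underline p\Big\}. \tag{2}
$$

For uniform substitution at distance $d$, put $m_n(w)=M(w,n-w)/(V-1)^w$. The vectors $P_d,P'_d$ are indexed by integers $0\le i,j\le d$ and $0\le k\le n-d$ with $h=i+j-d\ge0$. Their entries are

$$
\begin{gathered}
P_{ijk}=v_{ijk}\,m_n(i+k),\qquad P'_{ijk}=v_{ijk}\,m_n(j+k),\\
v_{ijk}=\frac{d!\,(V-2)^h}{(d-i)!\,(d-j)!\,h!}\binom{n-d}{k}(V-1)^k.
\end{gathered} \tag{3}
$$

For deletion, an edit composition $(s,i,j)$ counts substitutions, insertions, and deletions. Put $m=n-j+i$, $\ell=n-s-j$, and $\rho_n(k)=M(n-k,k)$. The vectors $P_{s,i,j},P'_{s,i,j}$ have entries

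$$
\begin{gathered}
P_k=\binom\ell k\rho_n(k),\qquad P'_k=\binom\ell k\rho_m(k)\qquad(0\le k\le\ell),\\
(P_{\ell+1},P'_{\ell+1})=\Big(1-\sum_{k\le\ell}P_k,\ 0\Big),\qquad
(P_{\ell+2},P'_{\ell+2})=\Big(0,\ 1-\sum_{k\le\ell}P'_k\Big).
\end{gathered} \tag{4}
$$

**Theorem 1** (Certified radius; Anonymous, 2027, Theorem 1, for Beta rates)**.** *With $[w]_+=\max(w,0)$, let*

$$
\begin{aligned}
L_r^{\rm mask}(\underline p)&=[\underline p+c_r-1]_+,\\
L_r^{\rm uniform}(\underline p)&=\min_{0\le d\le\min(r,n)}\mathcal L(P_d,P'_d;\underline p),\\
L_r^{\rm del}(\underline p)&=\min_{\substack{s,i,j\ge0,\ s+i+j\le r\\ s+j\le n}}\mathcal L(P_{s,i,j},P'_{s,i,j};\underline p).
\end{aligned}
$$

*Suppose $p(x)\ge\underline p$. For each kernel, $p(x')\ge L_r(\underline p)$ for all $x'\in\mathcal B_r(x)$. If $\underline p\ge\tau$, the maximum*

$$
\widehat r=\max\{r:L_r(\underline p)\ge\tau\}
$$

*over permitted radii exists, and every text in $\mathcal B_{\widehat r}(x)$ receives the target label. If $\underline p<\tau$, no radius passes.*

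*Proof sketch.* For masking, $t=r$ and Equation 1 is the claimed bound. For deletion, the program of the composition $(t,r-t,0)$ has a feasible point of value $c_r[1-(1-\underline p)/c_t]_+$. Equation 1 shows that this value is valid for every attack, and it tends to zero as $r$ grows. For substitution, the means of $f$ over the mismatch classes form a feasible point of value $p(x')$. The complete proof is in Appendix B. □

### 3.3 Consequences of the Argument

The single feasible point used for deletion turns out to be optimal. Neither result of this section is needed for Theorem 1.

**Theorem 2** (Closed form for deletion)**.** *For every $r\ge0$, with $t=\min(r,n)$,*

$$
L_r^{\rm del}(\underline p)=\frac{c_r}{c_t}\,[\underline p+c_t-1]_+. \tag{5}
$$

*Proof.* Equation 9 in Appendix B gives "$\le$". For the converse, fix an admissible composition $(s,i,j)$ and a feasible vector $u$. The program does not depend on the vocabulary, and Equation 1 holds for every vocabulary. We may therefore take $x$ with distinct tokens and form $x'$ by edits of this composition, using fresh tokens.

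Let $f(z)=u_{\ell+2}$ if $z$ contains a fresh token. Otherwise, let $f(z)=u_{|z|}$ if $z$ is a subsequence of the $\ell$ untouched tokens, and $f(z)=u_{\ell+1}$ if it is not. By Appendix B.1, $p(x)=\sum_gP_gu_g\ge\underline p$ and $p(x')=\sum_gP'_gu_g$. Equation 1 and nonnegativity give "$\ge$". □

We next recover the sampling comparison of the source paper. Suppose that all $N$ samples receive the target label, so that the Clopper–Pearson bound is $\underline p=\alpha^{1/N}$.

**Theorem 3** (Sampling requirements)**.** *Let $r\ge1$ be a permitted radius, and fix $\alpha,\kappa\in(0,1)$.*

1. *Masking or deletion certifies radius $r$ if and only if*
$$
\tau<c_r\quad\text{and}\quad N\ge\frac{\log\alpha}{\log\big(1-c_t(1-\tau/c_r)\big)}.
$$
2. *For uniform substitution with $Q\sim\mathrm{Beta}(a,b)$, there is $C=C(a,b,V)>0$ such that $N\ge\sqrt r\log(1/\alpha)/((1-\kappa)C)$ suffices whenever $\tau\le\kappa C/\sqrt r$.*
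3. *For uniform substitution at a fixed rate $\mu\ne q_\star=(V-1)/V$, put $\varepsilon_r=\exp(-r(1-\mu/q_\star)^2/2)$. If $\varepsilon_r<\tau$, then $N>\log\alpha/\log(1-\varepsilon_r)$ is necessary.*

Appendix C contains the proof. When $r\le n$ and $\tau\le\kappa c_r$, the count in part 1 has order $\log(1/\alpha)/c_r$. This is exponential in $r$ at a fixed rate, where $c_r=\mu^r$. It is polynomial at a Beta rate, where Stirling's formula gives $c_r\sim r^{-b}\,\Gamma(a+b)/\Gamma(a)$.

## 4 Comparison with the Source Paper

### 4.1 Structure of the Proof

Table 1 compares the steps that the two proofs use for Theorem 1. Our only added ingredient is Chebyshev's inequality. It is needed only when $r>n$, and its proof is one displayed line.

Table 1: Steps in the two proofs.

| Step | Source paper, Appendix B | This paper, Appendix B |
|---|---|---|
| Masking | Separate coupling | Case $t=r$ of Equation 1 |
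| Repeated tokens under deletion | Labeled outputs and a map back to text | No treatment needed |
| Deletion programs | Likelihood-ratio groups for every alignment | One explicit point of one program |
| Uniform substitution | Class count and a general grouping proposition | Class count and an arithmetic mean |
| Finite deletion radius | A further composition and feasible point | Read off from the bound |

### 4.2 Reported Deletion Radii

Theorem 2 also replaces the numerical search over compositions and radii. For $b=1$ we have $c_r=a/(a+r)$. Whenever radius $n$ passes, Equation 5 gives

$$
\widehat r=\left\lfloor\frac{a-(1-\underline p)(a+n)}{\tau}-a\right\rfloor. \tag{6}
$$

Table 1 of the source paper uses $n=50$, $N=10000$, $\alpha=0.01$, $\tau=4.6\times10^{-5}$, and $a=\mu/(1-\mu)$. Assuming that every sample received the target label, Equation 6 reproduces all four of its randomized deletion radii.

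Table 2: The closed form and the reported radii.

| $\mu$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Equation 6 before rounding down | 1913.8 | 6742.3 | 21227.7 | 64683.9 |
| Reported radius | 1913 | 6742 | 21227 | 64683 |

## 5 Conclusion

The certificates for corruption-rate randomization follow from one comparison with a common text and one average over mismatch classes. Neither step uses the Beta form of the rate. The deletion certificate depends on the rate distribution only through the two moments $c_r$ and $c_{\min(r,n)}$, so other distributions can be assessed without solving a linear program.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $x,\ x',\ y$ | Original text, attacked text, and the text left when the edits are erased |
| $n,\ r,\ t$ | Length of $x$, attack budget, and $\min(r,n)$ |
| $p_q,\ p$ | Target-label probability at rate $q$, and its average over $Q$ |
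| $M(\xi,\eta),\ c_r$ | $\mathbb E[Q^\xi(1-Q)^\eta]$ and $\mathbb E[Q^r]$ |
| $x_I$ | Subsequence of $x$ at the positions in $I$ |

## B KERNEL BOUNDS AND PROOF OF THEOREM 1

### B.1 Pattern Probabilities

A given pattern of $\xi$ selected and $\eta$ unselected tokens has probability $M(\xi,\eta)$. Hence $m_n(w)$ is the probability of a given substitution output with $w$ mismatches, and $\rho_n(k)$ is the probability of a given deletion pattern with $k$ survivors. In Equation 4, $P_k$ and $P'_k$ for $k\le\ell$ are thus the probabilities that exactly $k$ tokens survive, all among $\ell$ given ones. The binomial theorem gives

$$
\sum_{k\le\ell}P_k=c_{n-\ell},\qquad \sum_{k\le\ell}P'_k=c_{m-\ell}. \tag{7}
$$

### B.2 Masking and Deletion: A Common Text

**Lemma 4** (Common-text inequality)**.** *For masking and deletion, Equation 1 holds for every $x'\in\mathcal B_r(x)$.*

*Proof.* For masking, let $y$ be $x$ with the modified positions masked. For deletion, let $y$ be the subsequence of tokens that the attack leaves untouched. Each edit destroys at most one token and creates at most one. Thus $y$ results from masking or deleting at most $t$ specified tokens of $x$, and also at most $r$ specified tokens of $x'$.

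At rate $q$, conditional on these tokens being selected, either input is corrupted to a text distributed as a corruption of $y$. Since $f$ and $1-f$ are nonnegative,

$$
p_q(x')\ge q^r\,p_q(y),\qquad 1-p_q(x)\ge q^t\,\big(1-p_q(y)\big).
$$

Put $e(q)=q^{-t}(1-p_q(x))$. Eliminating $p_q(y)$ and averaging over $Q$ gives

$$
p(x')\ge c_r-\mathbb E[Q^re(Q)]. \tag{8}
$$

If $r\le n$, the last expectation is $1-p(x)$, which proves the lemma.

If $r>n$, the kernel is deletion and $t=n$. Then

$$
e(q)=\sum_{I\subseteq\{1,\dots,n\}}\Big(\frac{1-q}{q}\Big)^{|I|}\big(1-f(x_I)\big)
$$

is nonincreasing, while $q^{r-n}$ is increasing. We follow the classical proof of Chebyshev's inequality (Hardy et al., 1952). For an independent copy $R$ of $Q$,

$$
0\ge\tfrac12\,\mathbb E\big[(QR)^n(Q^{r-n}-R^{r-n})(e(Q)-e(R))\big]
=c_n\,\mathbb E[Q^re(Q)]-c_r\big(1-p(x)\big).
$$

All terms in the expansion are bounded, because $0\le q^re(q)\le q^ne(q)\le1$. Substituting into Equation 8 completes the proof. □

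### B.3 Proof of Theorem 1

*Proof.* Fix $x'\in\mathcal B_r(x)$.

*Masking.* Put $\theta=[1-(1-\underline p)/c_t]_+\in[0,1]$. For both masking and deletion, Lemma 4 and $p(x')\ge0$ give $p(x')\ge c_r\theta$. For masking, $t=r$, so $c_r\theta=L_r^{\rm mask}(\underline p)$.

*Deletion.* Whatever the attack, consider the admissible composition $(t,r-t,0)$. It has $n-\ell=t$ and $m-\ell=r$. By Equation 7, the vector $u=(\theta,\dots,\theta,1,0)$ satisfies

$$
\sum_gP_gu_g=c_t\theta+1-c_t\ge\underline p,\qquad \sum_gP'_gu_g=c_r\theta.
$$

Therefore

$$
L_r^{\rm del}(\underline p)\le c_r\theta\le p(x'). \tag{9}
$$

*Uniform substitution.* Let $x$ and $x'$ differ at $d\le r$ positions. Put an output in class $(i,j,k)$ if it has $i$ mismatches with $x$ and $j$ mismatches with $x'$ at those positions, and $k$ mismatches elsewhere. Counting position by position, the size of this class is the coefficient of $X^iY^jW^k$ in

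$$
\big(X+Y+(V-2)XY\big)^d\,\big(1+(V-1)W\big)^{n-d},
$$

which is $v_{ijk}$. Each member has probability $m_n(i+k)$ under $x$ and $m_n(j+k)$ under $x'$. If $u_{ijk}$ is the arithmetic mean of $f$ on the class, then

$$
p(x)=\sum P_{ijk}u_{ijk},\qquad p(x')=\sum P'_{ijk}u_{ijk}. \tag{10}
$$

So $u$ is feasible with value $p(x')$, and $L_r^{\rm uniform}(\underline p)\le p(x')$.

*The radius.* At radius zero, $c_0=1$ and $P=P'$, so each bound equals $\underline p$. Each bound is nonincreasing in $r$ by its definition. Hence some radius passes exactly when $\underline p\ge\tau$. Only finitely many pass: either $r\le n$, or Equation 9 gives $L_r^{\rm del}(\underline p)\le c_r$, which tends to zero by dominated convergence. Thus $\widehat r$ exists, and $p(x')\ge\tau$ throughout $\mathcal B_{\widehat r}(x)$. □

The samples enter only through the event $p(x)\ge\underline p$. The conclusions therefore hold for all radii and attacks simultaneously with probability at least $1-\alpha$.

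## C SAMPLING REQUIREMENTS AND PROOF OF THEOREM 3

### C.1 Masking and Deletion

*Proof of part 1.* Both certificates equal the right side of Equation 5. They reach $\tau$ exactly when $\alpha^{1/N}\ge1-c_t(1-\tau/c_r)$. This is impossible if $\tau\ge c_r$. Otherwise, taking logarithms gives the stated count. □

### C.2 Uniform Substitution

Like the source paper, we use the affinity of the two output distributions. A single two-sided estimate of it takes the place of both the Laplace expansion and the Hoeffding bound used there.

Let $K,K'$ be the output distributions at rate $q$ for inputs at distance $d$. By independence, $\sum_z\sqrt{K(z)K'(z)}=A(q)^d$, where

$$
A(q)=1-\Big(\sqrt{1-q}-\sqrt{q/(V-1)}\Big)^2
=1-\frac{(1-q/q_\star)^2}{\big(\sqrt{1-q}+\sqrt{q/(V-1)}\big)^2}.
$$

The denominator lies between $1/(V-1)$ and $2$, so

$$
\tfrac12(1-q/q_\star)^2\le1-A(q)\le(V-1)(1-q/q_\star)^2. \tag{11}
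$$

*Proof of part 2.* Split $\sum_z\sqrt{KK'}$ using $1=f+(1-f)$, and apply Cauchy–Schwarz to each part. For $d\le r$, this gives

$$
A(q)^r\le A(q)^d\le\sqrt{p_q(x')}+\sqrt{1-p_q(x)}.
$$

Squaring and averaging yields $p(x')+1-p(x)\ge\omega_r$, where $\omega_r=\frac12\mathbb E[A(Q)^{2r}]$. By Equation 10, every feasible vector is realized by a detector that is constant on each class. Hence $L_r^{\rm uniform}(\underline p)\ge\underline p-1+\omega_r$.

Put $\gamma=1/(2\sqrt{r(V-1)})\le\frac12$. On $[(1-\gamma)q_\star,\,q_\star]$, Equation 11 and Bernoulli's inequality give $A^{2r}\ge(1-\frac1{4r})^{2r}\ge\frac12$. Let $\varphi>0$ be the minimum of the Beta density on $[q_\star/2,q_\star]$. Then

$$
\omega_r\ge\frac{\varphi q_\star\gamma}{4}=\frac C{\sqrt r},\qquad C=\frac{\varphi q_\star}{8\sqrt{V-1}}.
$$

Since $\alpha^{1/N}\ge1-\log(1/\alpha)/N$, the stated count gives $L_r^{\rm uniform}(\underline p)\ge\kappa C/\sqrt r\ge\tau$. □

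*Proof of part 3.* Take inputs at distance $r$, and let $f$ be the indicator of $\{K\ge K'\}$. By Equation 11,

$$
1-p(x)+p(x')=\sum_z\min\big(K(z),K'(z)\big)\le A(\mu)^r\le\varepsilon_r.
$$

If $\underline p\le1-\varepsilon_r$, then $p(x)\ge\underline p$, and Theorem 1 gives $L_r^{\rm uniform}(\underline p)\le p(x')\le\varepsilon_r<\tau$. Certification therefore requires $\alpha^{1/N}>1-\varepsilon_r$, which is the stated condition. □
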